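# The Price of Subgradient Tracking in Constrained Multi-Agent Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed heavy-ball algorithm of Zhou, Ma, Zou and Margellos moves each agent along a tracked estimate of the average subgradient. This paper asks whether that is better than using the agent's own subgradient. We consider $N$ agents with $L$-Lipschitz convex objectives, doubly stochastic weights, and different convex constraint sets of joint diameter at most $D$ that share a ball of radius $D/\kappa$. The momentum is at most a small multiple of $1/N$, which covers the range of the original analysis. On a ring with alternating edges, with the best constant or polynomially decaying step-size of exponent at most $1/2$, the worst-case error of the running averages after $K$ iterations, for large $K$, is $\Theta\big(LD\sqrt{N^2\kappa(\kappa+N)/K}\big)$ with tracking and $\Theta\big(LD\sqrt{N^2\kappa^2/K}\big)$ without it. On one three-dimensional problem, tracking multiplies the iteration count by at least order $N^4$. The upper bounds extend to all uniformly connected networks and replace a constant that was exponential in $N$. A local safeguard restores the worst-case bound of the untracked method. In contrast, on a fixed symmetric network without constraints or momentum, tracking removes the spectral gap from the leading error term.**

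***Index Terms*— Distributed optimization, subgradient tracking, time-varying networks, heavy-ball momentum, lower bounds.**

## I. Introduction

Gradient tracking lets each agent of a network estimate the average of all local gradients by dynamic average consensus [5]. For smooth objectives its benefit is well understood [6], [7]. As the iterates settle, so do the gradients, and the estimates become exact. This reasoning fails for non-smooth objectives, whose subgradients can jump at every iteration however small the step-size is.

For non-smooth problems with a different constraint set per agent, the basic method is the projected subgradient algorithm of [2]. Proximal and subgradient averaging schemes for time-varying networks were given in [3] and [4]. Zhou, Ma, Zou and Margellos [1] combined subgradient tracking with heavy-ball momentum and proved a rate of $\mathcal O(\ln k/\sqrt k)$. The constant in that rate is exponential in the number of agents, so it cannot tell whether tracking helps. Their experiments favour tracking even without momentum, but the comparisons with other methods are run on fixed networks.

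More is known for other algorithms. Time-varying averaging mixes in order $N^2$ steps [8], which gives polynomial bounds for the unconstrained subgradient method [9]. Olshevsky [10] showed that an untracked method with step-size $1/\sqrt k$ can remain network dependent forever. Optimal primal–dual methods for problems without private constraint sets appear in [11], [12] for fixed networks and in [13] for time-varying ones. The closest negative result is [14], where period-two networks destroy the linear speed-up of stochastic push–pull. That result concerns gradient noise and weights that are not all doubly stochastic. Our lower bounds use exact subgradients and symmetric weights.

We find that switching can make tracking harmful. An agent that averages alternately with two neighbours may cross a kink of its objective at every iteration. Its subgradient then oscillates in step with the network, and the tracker turns this oscillation into a steady force of order $NL$. Averaging on a ring resists with strength of order $N^{-2}$, and a narrow constraint set amplifies the displacement by $\kappa$.

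TABLE I: The factor $\Lambda$ in the error $LD\sqrt{\Lambda/K}$, for tuned step-sizes and large $K$. The first two rows are under Assumption 4.1.

| Setting | Local subgradients | Tracking |
|---|---|---|
| Alternating ring, worst problem | $\Theta(N^2\kappa^2)$ | $\Theta(N^2\kappa(\kappa+N))$ |
| Alternating ring, problem of Theorem 4.2 ($\kappa\le N$) | $\mathcal O(1)$ | $\Theta(N^3\kappa)$ |
| Fixed ring, no constraints or momentum | $\mathcal O(N^2)$ [9] | $\mathcal O(1)$ |

Our contributions are the following.

1) We bound the error of the algorithm of [1] with a constant polynomial in the network parameters, for every momentum value covered by [1].
2) We prove that this bound is tight in $N$ and $\kappa$, as is the corresponding bound without tracking. On the alternating ring, tracking multiplies the worst-case iteration count by $\Theta(1+N/\kappa)$. A safeguard that needs no extra communication removes this factor.
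3) We prove that on fixed symmetric networks, without constraints or momentum, tracking makes the leading error term independent of the spectral gap.

Sections II and III describe the problem and the algorithms. Section IV states and proves the results, Section V solves an example in closed form, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$. For a stack $y=(y_1,\dots,y_N)$ we write $\bar y=\frac1N\sum_iy_i$, $\Delta(y)=\max_{i,j}\|y_i-y_j\|$ and $(Ay)_i=\sum_jA_{ij}y_j$. A single vector is identified with the stack of its $N$ copies. We put $J=\mathbf 1\mathbf 1^\top/N$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

## II. Constrained Optimization

### A. Problem Set-Up

Consider $N\ge2$ agents solving
$$\min_{x\in\mathbb R^d}\ F(x)=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad x\in\mathcal X=\bigcap_{i=1}^N\mathcal X_i .$$
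Let $x^*$ be a solution and $F^*=F(x^*)$.

*Assumption 2.1:*
(i) Each $\mathcal X_i$ is compact and convex, and $\cup_i\mathcal X_i$ has diameter at most $D$.
(ii) $\mathcal X$ contains a ball with centre $x^\circ$ and radius $\rho=D/\kappa$. In particular $\kappa\ge2$.
(iii) Each $f_i$ is convex, and its subgradients on $\mathrm{conv}(\cup_i\mathcal X_i)$ have norm at most $L$.

### B. Error Measure

Given step-sizes $\alpha(k)$ and iterates $x_i(k)$, define
$$S(K)=\sum_{k<K}\alpha(k),\qquad \widehat x_i(K)=\frac1{S(K)}\sum_{k<K}\alpha(k)x_i(k),$$
$$\mathrm{err}(K)=\Big|\frac1N\sum_if_i(\widehat x_i(K))-F^*\Big|.$$
This is the measure of [1, Theorem 4.2], divided by $N$ and with sums starting at $k=0$.

## III. Distributed Heavy-Ball Algorithm

### A. Distributed Computation Framework

*Assumption 3.1:* The matrices $A(k)$ are doubly stochastic. Their diagonal entries and all their non-zero entries are at least $\eta\in(0,1/2]$. The edges used in any $T$ consecutive iterations form a connected graph.

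Our lower bounds use the *alternating ring*. Here $N$ is even, agents are indexed modulo $N$, and at iteration $k$ agent $j$ averages with agent $j+(-1)^{j+k}$ using weights $1/2$. Thus $T=2$ and $\eta=1/2$. This network meets the assumptions of [1], whose energy case study uses the same type of schedule.

### B. Three Direction Rules

Starting from $x_i(-1)=x_i(0)\in\mathcal X_i$, agent $i$ picks $g_i(k)\in\partial f_i(x_i(k))$ and sets
$$x_i(k+1)=\mathcal P_{\mathcal X_i}\big[(A(k)x(k))_i-\alpha(k)s_i(k)+\beta(x_i(k)-x_i(k-1))\big].\tag{1}$$
The direction starts at $s(0)=g(0)$ and follows one of three rules.

* **Tracking**, as in [1]: $s(k+1)=A(k)s(k)+g(k+1)-g(k)$.
* **Local**: $s(k)=g(k)$.
* **Safeguarded**: $s(k+1)=s(k)+(A(k)-I)\tilde s(k)+g(k+1)-g(k)$. The transmitted value $\tilde s_i$ equals $s_i$ if $\|s_i\|\le2L$. Otherwise it is the projection of $s_i-g_i$ onto the ball of radius $2L$ about the origin.

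The safeguarded rule coincides with tracking as long as no direction exceeds $2L$ in norm. All three rules satisfy $\bar s(k)=\bar g(k)$.

### C. Relation to Existing Results

Several of our tools adapt known ones. Lemma 4.1 is a variant of the variance argument of [8], and Lemma 4.2(i) is a Nash-type estimate [18]. That averaging trajectories have finite length is known from [15], [16]; Lemma 4.2(ii) gives a bound linear in $N$ for doubly stochastic weights. Lemma 4.4 uses the inertial Lyapunov function of [17]. The interior-point estimate in the proof of Theorem 4.1 is that of [2].

The main new step in the upper bound is to subtract from the iterates their linear response to the tracking error. What remains is an algorithm with exact average subgradients and slightly moving constraint sets. The tracking error then enters the bound linearly, which is what makes the bound tight.

## IV. Convergence Analysis

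### A. Statement of Main Results

*Theorem 4.1:* Let Assumptions 2.1 and 3.1 hold, let $\alpha(k)>0$ be non-increasing, and let $0\le\beta\le\eta/(50N)$. Put $G=N/\eta$ for tracking, $G=1$ for the local rule and $G=4$ for the safeguarded rule. For every $K\ge1$,
$$\mathrm{err}(K)\le\frac{C}{S(K)}\Big[D^2+\frac{N^2T^2}{\eta}\,\kappa(\kappa+G)L^2\sum_{k<K}\alpha(k)^2\Big].\tag{2}$$
The same bound holds for $L\max_{i,j}\|\widehat x_i(K)-\widehat x_j(K)\|$ and for $L\max_i\mathrm{dist}(\widehat x_i(K),\mathcal X)$.

*Remark:* The condition on $\beta$ in [1, Theorem 4.2] implies $\beta<\eta^{2(N-1)T}/(288N^3)$, so that range is included.

*Assumption 4.1:* The network is the alternating ring with $N\ge50$, and $\kappa\ge10$. The momentum satisfies $0\le\beta\le1/(100N)$. The step-size is $\alpha(k)=\sigma(k+1)^{-\vartheta}$ with $\sigma>0$ and $0\le\vartheta\le1/2$.

*Theorem 4.2:* Let Assumption 4.1 hold with $\kappa\le N$. For any $L,D>0$ there are a problem in $\mathbb R^3$ satisfying Assumption 2.1, a common initial point and a choice of subgradients with the following properties. The problem and the initial point do not depend on $\beta,\sigma,\vartheta$.

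(i) With tracking, for every agent $j$,
$$F(x_j(k))-F^*\ge c_0\min\{LD,\ N^3\kappa L^2\alpha(k)\}\quad\text{for }k\ge N^2\kappa^2,$$
$$\mathrm{err}(K)\ge c_0LD\sqrt{N^3\kappa/K}\quad\text{for }K\ge2N^3\kappa .$$
If $\vartheta=1/2$, then also $\liminf_{K\to\infty}\mathrm{err}(K)\sqrt K/\ln K\ge c_0\sigma N^3\kappa L^2$.

(ii) With the local rule, $\mathrm{err}(K)\le\big(D^2+8L^2\sum_{k<K}\alpha(k)^2\big)/S(K)$ for all $K\ge1$.

For $\kappa=N$, tracking thus has error at least of order $N^2LD/\sqrt K$ however $\sigma$ and $\vartheta$ are tuned, while the local rule achieves $\mathcal O(LD/\sqrt K)$.

*Theorem 4.3:* Let Assumption 4.1 hold and let $K\ge2N^2\kappa(\kappa+N)$. Take the supremum of $\mathrm{err}(K)$ over problems satisfying Assumption 2.1, initial points and subgradient choices, and then the infimum over $\sigma,\vartheta$. Up to absolute constant factors, the result is
$$LD\sqrt{\frac{N^2\kappa(\kappa+N)}K}\ \text{ for tracking},\qquad LD\sqrt{\frac{N^2\kappa^2}K}\ \text{ for the other two rules}.$$

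*Theorem 4.4:* Let $\mathcal X_i=\mathbb R^d$, $\beta=0$ and $\alpha(k)=\alpha$, and let each $f_i$ be convex and $L$-Lipschitz. Let $A(k)=A$ be symmetric and doubly stochastic, with diagonal at least $\eta\in(0,1/2]$ and $\varrho=\|A-J\|_2<1$. If all agents start at the same point within distance $D$ of $x^*$, then tracking gives
$$\frac1N\sum_jF(\widehat x_j(K))-F^*\le\frac{D^2}{2\alpha K}+\frac{\alpha L^2}{\eta^2}+\frac{2\alpha L^2}{(1-\varrho)^2K}.\tag{3}$$
For $K\ge(1-\varrho)^{-2}$ and $\alpha=\eta D/(L\sqrt K)$, this is at most $2LD/(\eta\sqrt K)$.

### B. Mathematical Preliminaries

Lemmas 4.1–4.4 are under the hypotheses of Theorem 4.1. For any sequence of stacks $y(k)$, put
$$e(k)=y(k+1)-A(k)y(k),\qquad E(k)=\|y(k)\|^2-\|A(k)y(k)\|^2+\eta\|e(k)\|^2 .$$

*Lemma 4.1:* We have $\|y(k+1)-y(k)\|^2\le2E(k)/\eta$. If $W$ is a set of $T$ consecutive indices and $k\in W$, then
$$\Delta(y(k))^2\le\frac{2NT}\eta\sum_{r\in W}E(r).$$

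*Proof:* With $z=Ay$, double stochasticity gives
$$\|y\|^2-\|z\|^2=\sum_{i,j}A_{ij}\|y_j-z_i\|^2\ge\eta\sum_{A_{ij}>0}\|y_j-z_i\|^2.$$
The terms with $i=j$ give the first claim.

For the second, form a graph on the $2NT$ vertices $y_i(r),z_i(r)$ with $r\in W$. Join $y_j(r)$ to $z_i(r)$ when $A_{ij}(r)>0$, and join $z_i(r)$ to $y_i(r+1)$ when $r+1\in W$. This graph is connected, and its squared edge lengths sum to at most $\sum_WE(r)/\eta$. Apply the Cauchy–Schwarz inequality along a simple path. ∎

Let $\Phi(k,r)=A(k-1)\cdots A(r)$, with $\Phi(k,k)=I$. Fix $k$ and $i$. For $0\le m\le k$, let $\phi_m$ be row $i$ of $\Phi(k,k-m)$, written as a column, so that $\phi_m=A(k-m)^\top\phi_{m-1}$. Put
$$\ell_m=\|\phi_m-\phi_{m-1}\|_1,\qquad \tau=T\lceil8N^2T/\eta\rceil,\qquad H(\phi)=\sum_{j<j'}|\phi^{(j)}-\phi^{(j')}|.$$

*Lemma 4.2:*
(i) $\|\phi_m-\mathbf 1/N\|_1\le2^{1-\lfloor m/\tau\rfloor}$.
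(ii) $\sum_{m>M}\ell_m\le\frac{1-\eta}\eta H(\phi_M)\le\frac N\eta\|\phi_M-\mathbf 1/N\|_1$.

*Proof:* (i) Let $V_m=\|\phi_m\|^2-1/N$. Since $\phi_m$ is a probability vector, $V_m\le\max_j\phi_m^{(j)}-1/N\le\Delta(\phi_m)$. Lemma 4.1, applied to the transposed matrices in reverse order, gives $V_m-V_{m+T}\ge\eta V_m^2/(2NT)$. So $1/V_m$ grows by at least $\eta/(2NT)$ every $T$ steps, and $V_\tau\le1/(4N)$.

Hence every product $\Phi$ of $\tau$ consecutive matrices has $\|\Phi-J\|_\infty\le1/2$ in the maximum row sum norm. Shorter products have $\|\Phi-J\|_\infty\le2$. The claim follows from $\Phi\Phi'-J=(\Phi-J)(\Phi'-J)$.

(ii) The second inequality is the triangle inequality. For the first, it suffices to show that
$$H(B\phi)+\tfrac\eta{1-\eta}\|B\phi-\phi\|_1\le H(\phi)\tag{4}$$
for $\phi\ge0$ and doubly stochastic $B$ with diagonal at least $\eta$.

Write $\phi$ as a non-negative combination of indicators of nested sets. The right side of (4) is additive over this decomposition and the left side is subadditive, so we may take $\phi$ to be an indicator. The left side is convex in $B$, so by Birkhoff's theorem we may take $B=\eta I+(1-\eta)\Pi$ with $\Pi$ a permutation matrix.

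Then, for some integer $l\ge0$, the map $B$ changes $l$ ones to $\eta$ and $l$ zeros to $1-\eta$. The pairs involving an unchanged entry make the same total contribution to $H$ as before. Therefore $H(\phi)-H(B\phi)=2\eta l^2$, while $\|B\phi-\phi\|_1=2(1-\eta)l$. This proves (4). ∎

Along a run of (1), define the linear response to the tracking error by $\xi(-1)=\xi(0)=0$ and
$$\xi(k+1)=A(k)\xi(k)-\alpha(k)(s(k)-\bar g(k))+\beta(\xi(k)-\xi(k-1)).\tag{5}$$
Note that $\bar\xi(k)=0$. With $q=2^{-1/(2\tau)}$, put $\delta(k)=8GL\sum_{0\le r<k}q^{k-1-r}\alpha(r)$.

*Lemma 4.3:* For all $i$ and $k$, $\|s_i(k)\|\le GL$ and $\|\xi_i(k)\|\le\delta(k)$.

*Proof:* For any sequence $g$ with $g(-1)=0$, summation by parts gives
$$\Big[\sum_{r=0}^k\Phi(k,r)(g(r)-g(r-1))\Big]_i=g_i(k)+\sum_{m=1}^k\sum_j(\phi_m-\phi_{m-1})^{(j)}g_j(k-m).\tag{6}$$
Under tracking, the left side is $s_i(k)$. Since $H(\phi_0)=N-1$, Lemma 4.2(ii) gives
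$$\|s_i(k)\|\le\Big(1+(N-1)\frac{1-\eta}\eta\Big)L\le\frac{NL}\eta.$$

Under the safeguarded rule, $\|s_i-g_i\|\le3L$ by induction. Indeed, this bound implies $\|s_i-g_i-\tilde s_i\|\le L$, and $\|(A\tilde s)_i\|\le2L$ always holds. The local rule is immediate.

We bound $\xi$ by induction on $k$. Unrolling (5) writes $\xi_i(k+1)$ as a forcing part plus a momentum part. By Lemma 4.2(i), the forcing part has norm at most
$$4GL\sum_{r\le k}q^{k-r}\alpha(r)=\delta(k+1)/2.$$
The momentum part is $\beta$ times (6) at time $k+1$, applied to the sequence $\xi(r-1)$. Splitting into blocks of length $\tau$ and using Lemma 4.2,
$$\sum_{m\ge1}q^{-m}\ell_m\le\frac N\eta\sum_{l\ge0}2^{(l+1)/2}\,2^{1-l}\le\frac{10N}\eta .$$
Also $\delta(k-m)\le q^{-m}\delta(k)$ and $\delta(k)\le2\delta(k+1)$. So the momentum part has norm at most $22\beta N\delta(k+1)/\eta\le\delta(k+1)/2$. ∎

*Lemma 4.4:* Suppose that
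$$y(k+1)=A(k)y(k)-\alpha(k)\tilde g+\beta(y(k)-y(k-1))-n,$$
where $\|\tilde g_i\|\le L$, and that $\langle n,y(k+1)-w\rangle\ge0$ for some $w\in\mathbb R^d$. Then
$$V_w(k)=\|y(k)-w\|^2-\beta\|y(k-1)-w\|^2+2\beta\|y(k)-y(k-1)\|^2$$
satisfies
$$V_w(k+1)\le V_w(k)-\tfrac12E(k)-2\alpha(k)\langle\tilde g,y(k)-w\rangle+8NL^2\alpha(k)^2/\eta .$$

*Proof:* See Appendix A. ∎

We now turn to the alternating ring, with $N\ge6$. Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\omega=e^{2\pi\mathrm i/N},\qquad c=\cos(\pi/N),\qquad \epsilon=\sin(\pi/N)\in[3/N,\pi/N],$$
$$\varphi_j(\zeta)=|\mathrm{Im}(\omega^{-j}\zeta)|-\mathrm{Re}(\omega^{-j}\zeta).$$
A stack $\zeta\in\mathbb C^N$ has *coordinates $(r,t)$ at time $k$* if
$$\zeta_j=\omega^j\big(r-\mathrm i(-1)^{j+k}t\big)\quad\text{for all }j.$$
The same stack has coordinates $(r,-t)$ at time $k+1$. To coordinates $(r,t)$ we attach the number $m=cr-\epsilon t$. If $t\ge0$, the stack with coordinates $(-1,1)$ consists of subgradients of $\varphi_j$ at $\zeta_j$, and we always choose these.

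*Lemma 4.5:*
(i) If $\zeta$ has coordinates $(r,t)$ at time $k$, then $A(k)\zeta$ has coordinates $(cm,\epsilon m)$ at time $k+1$. Each entry moves by $|\epsilon m+t|/c$.

(ii) Suppose $g(l)$ has coordinates $(-1,1)$ at time $l$ for all $l\le k$. Under tracking, $s(k)$ has coordinates $(a_k,b_k)$ at time $k$, where $1\le b_k\le2$ and $(a_k,b_k)\to(-c/\epsilon,1)$. The numbers $p_k=-ca_k-\epsilon b_k$ satisfy $p_0=c-\epsilon$ and
$$p_k=\frac1\epsilon-2\epsilon-\Big(\frac1\epsilon-c-\epsilon\Big)(1-2\epsilon^2)^{k-1},\qquad k\ge1.\tag{7}$$
In particular they are non-decreasing and at most $1/\epsilon$.

*Proof:* (i) With $\mu=(-1)^{j+k}$,
$$\tfrac12(\zeta_j+\zeta_{j+\mu})=\tfrac12\omega^j\big[(r-\mathrm i\mu t)+\omega^\mu(r+\mathrm i\mu t)\big]=\omega^j(c+\mathrm i\mu\epsilon)m .$$
This is the orthogonal projection of $\zeta_j$ onto the line spanned by $\omega^j(c+\mathrm i\mu\epsilon)$. The distance moved is $|\epsilon r+ct|=|\epsilon m+t|/c$.

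(ii) The increment $g(l+1)-g(l)$ has coordinates $(0,2)$ at time $l+1$. With $\nu_l=\epsilon b_l-ca_l$, part (i) gives $(a_{l+1},b_{l+1})=(-c\nu_l,\,2-\epsilon\nu_l)$. Hence
$$\nu_{l+1}=(1-2\epsilon^2)\nu_l+2\epsilon,\qquad p_{l+1}=\nu_l-2\epsilon.$$
So $\nu_l$ increases from $c+\epsilon$ to $1/\epsilon$, and the claims follow. ∎

Consequently $A(k)\zeta-\alpha s(k)$ has, at time $k+1$,
$$r'=cm-\alpha a_k,\qquad t'=\epsilon m+\alpha b_k,\qquad m'=(1-2\epsilon^2)m+\alpha p_k.\tag{8}$$

For the constrained examples, let Assumption 4.1 hold and write $\alpha_k=\alpha(k)$. By rescaling we may take $L=\sqrt3$ and $D=2$. Write $x=(\zeta,h)\in\mathbb C\times\mathbb R$ and call $h$ the height. Let $\mathcal B$ be the closed unit ball, and put
$$\gamma=\min\{1/2,\ 25/\kappa\},\qquad \mathcal C=\{(\zeta,h):|\zeta|\le\gamma h\},\qquad \chi=4\gamma^2\epsilon^2 .$$
We use three problems.

* **Problem A:** $f_j=\varphi_j(\zeta)+h$ and $\mathcal X_j=\mathcal C\cap\mathcal B$, started at $(0,1)$.
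* **Problem B:** $f_j=h$ and $\mathcal X_j=\{\mathrm{Re}(\omega^{-j}\zeta)+\gamma h\ge0\}\cap\mathcal B$, started at the origin.
* **Problem C:** $f_j=h$ and $\mathcal X_j=\mathcal C\cap\mathcal B$, started at $(0,1)$.

Each $\mathcal X_j$ contains $\mathcal C\cap\mathcal B$, and hence the ball with centre $(0,1/2)$ and radius $0.44\gamma\ge2/\kappa$. So Assumption 2.1 holds. In all three problems the origin is optimal and $F^*=0$. For Problem A this is because $f_j\ge h/2$ on $\mathcal C$. For Problem B, summing the constraints gives $h\ge0$.

*Lemma 4.6:* In Problem A under tracking, and in Problems B and C under any rule, all agents have the same height $h_k$ at iteration $k$. Moreover:

(i) In Problem A there are numbers $0\le Y_k\le\frac54h_k$ such that, for $k\ge N^2$,
$$Y_{k+1}\ge\min\{0.8,\ (1-\chi)Y_k+0.1\gamma N\alpha_k\}.$$
(ii) In Problem B there are numbers $0\le Y_k\le-h_k$ such that, for $k\ge0$,
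$$Y_{k+1}\ge\min\{0.8,\ (1-\chi)Y_k+0.8\alpha_k\}.$$
(iii) In Problems A and C, $h_k\ge\max\{0,\ 0.8-S(k)\}$.

*Proof:* See Appendix B. ∎

### C. Proof of Main Results

*1) Proof of Theorem 4.1:* Put
$$\bar v(k)=\mathcal P_{\mathcal X}[\bar x(k)],\qquad R(k)=\max_i\|x_i(k)-\bar v(k)\|,\qquad \psi(k)=F(\bar v(k))-F^*+LR(k).$$
The running average of $\bar v(k)$ is feasible. By convexity and Lipschitz continuity, each quantity in the theorem is therefore at most $2\sum_{k<K}\alpha(k)\psi(k)/S(K)$. It remains to bound this sum.

Call $k$ *good* if $\delta(k+1)\le\rho$. At all other indices,
$$\psi(k)\le2LD\le2\kappa L\delta(k+1).\tag{9}$$
Since $\alpha$ is non-increasing, $\delta(k+1)-\delta(k)\le q(\delta(k)-\delta(k-1))$ for $k\ge1$. So $\delta$ is unimodal, and the good indices below $K$ form at most two intervals.

Let $y=x-\xi$. By (1) and (5), $y$ obeys the recursion of Lemma 4.4 with $\tilde g=\bar g(k)$, where $n_i$ is an outward normal to $\mathcal X_i$ at $x_i(k+1)$. For good $k$, set
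$$w_k=x^*+\frac{\delta(k+1)}\rho(x^\circ-x^*).$$
The ball with centre $w_k$ and radius $\delta(k+1)$ lies in $\mathcal X$. Thus $w_k+\xi_i(k+1)\in\mathcal X_i$ by Lemma 4.3, and so $\langle n_i,y_i(k+1)-w_k\rangle\ge0$. Hence Lemma 4.4 applies with $w=w_k$.

Write $\Delta=\Delta(x(k))$. The point $(\rho\bar x(k)+\Delta x^\circ)/(\rho+\Delta)$ lies in every $\mathcal X_i$, being a convex combination of $x_i(k)$ and a point of the ball in Assumption 2.1(ii). It is within $\kappa\Delta$ of $\bar x(k)$, so $R(k)\le(\kappa+1)\Delta$. We also have $\|w_k-x^*\|\le\kappa\delta(k+1)$ and $\Delta\le\Delta(y(k))+4\delta(k+1)$. The subgradient inequality now gives
$$\begin{aligned}\langle\bar g(k),\bar x(k)-w_k\rangle&\ge\frac1N\sum_i\big[f_i(x_i(k))-f_i(w_k)\big]-L\Delta\\&\ge\psi(k)-2LR(k)-L\Delta-\kappa L\delta(k+1)\\&\ge\psi(k)-4\kappa L\Delta(y(k))-17\kappa L\delta(k+1).\end{aligned}$$
Insert this in Lemma 4.4, using $\bar y=\bar x$, and apply Young's inequality to $8N\kappa L\alpha(k)\Delta(y(k))$. We obtain
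$$\begin{aligned}2N\alpha(k)\psi(k)\le{}&\big[V_{w_k}(k)-V_{w_k}(k+1)\big]+\Big[\frac{\eta\,\Delta(y(k))^2}{4NT^2}-\frac{E(k)}2\Big]\\&+CN\tau\kappa^2L^2\alpha(k)^2+34N\kappa L\alpha(k)\delta(k+1).\end{aligned}\tag{10}$$

Sum (10) over an interval of good indices. There $\delta(k-1),\delta(k),\delta(k+1)\le2\rho\le D$. Hence $V_w(k)$ and $V_w(k+1)$ are bounded in absolute value by $CND^2$ and are $CND$-Lipschitz in $w\in\mathcal X$. By unimodality, $w_k$ travels a total distance of at most $2D$. So the first brackets sum to at most $CND^2$.

By Lemma 4.1, the second brackets have a non-positive sum over each complete block of $T$ indices. The remaining indices, fewer than $T$, contribute at most $D^2$ because $\Delta(y(k))\le3D$.

Finally, $2\alpha(k)\alpha(r)\le\alpha(k)^2+\alpha(r)^2$ gives
$$\sum_{k<K}\alpha(k)\delta(k+1)\le\frac{8GL}{1-q}\sum_{k<K}\alpha(k)^2\le32\tau GL\sum_{k<K}\alpha(k)^2 .$$
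Together with (9), this shows
$$\sum_{k<K}\alpha(k)\psi(k)\le C\Big[D^2+\tau\kappa(\kappa+G)L^2\sum_{k<K}\alpha(k)^2\Big].$$
Since $\tau\le9N^2T^2/\eta$, the theorem follows. ∎

*2) Proof of Theorem 4.2:* Suppose that $Y_l\ge0$ and $Y_{l+1}\ge\min\{0.8,(1-\chi)Y_l+b\alpha_l\}$ for $l\ge N^2$. Fix $k\ge N^2\kappa^2$, so that $k\ge N^2+1/\chi$, and put $Y^*=\min\{0.8,b\alpha_k/\chi\}$. For $N^2\le l<k$ we have $(Y^*-Y_{l+1})_+\le(1-\chi)(Y^*-Y_l)_+$. Hence $Y_k\ge Y^*/2$.

Since $\kappa/25\le1/\gamma\le\kappa/5$, Lemma 4.6 yields
$$|h_k|\ge c_0\min\{1,\Lambda\alpha_k\}\qquad\text{for }k\ge N^2\kappa^2,\tag{11}$$
with $\Lambda=N^3\kappa$ in Problem A and $\Lambda=N^2\kappa^2$ in Problem B.

We take Problem A. Since $f_j\ge h/2$, (11) proves the first claim of (i). Also $\mathrm{err}(K)\ge\sum_{k<K}\alpha_kh_k/(2S(K))$. For $\vartheta=1/2$ this gives the claim on the limit inferior, because $\sum_{k<K}\alpha_k^2\sim\sigma^2\ln K$ and $S(K)\sim2\sigma\sqrt K$.

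If $K\ge2N^2\kappa^2$, then (11) holds for at least $K/3$ indices below $K$. At each of them $\alpha_k\ge\alpha_{K-1}\ge S(K)/(2K)$. Therefore
$$\mathrm{err}(K)\ge c_0\min\{1,\ \Lambda S(K)/K\}.\tag{12}$$
By Lemma 4.6(iii), $\sum_{k<K}\alpha_kh_k\ge\int_0^{S(K)}(0.8-u)_+\,du$, so
$$\mathrm{err}(K)\ge c_0\min\{1,\ 1/S(K)\}.\tag{13}$$
Use (12) if $S(K)\ge\sqrt{K/\Lambda}$ and (13) otherwise. For $K\ge2\Lambda$ this gives $\mathrm{err}(K)\ge c_0\sqrt{\Lambda/K}$, which completes (i).

For (ii), apply Lemma 4.4 with $y=x$, $\tilde g=g(k)$, $w=0$ and $\eta=1/2$. Here $\langle g_j(k),x_j(k)\rangle\ge f_j(x_j(k))$, and $f_j\ge0$ on $\mathcal X$. Summing over $k$ and using convexity gives the bound. ∎

*3) Proof of Theorem 4.3:* The upper bounds follow from (2) with the best constant step-size.

For each of the three rules, Problem B satisfies (12) with $\Lambda=N^2\kappa^2$, because its heights are all non-positive and obey (11). Problem C satisfies (13). For every step-size, one of the two problems therefore has $\mathrm{err}(K)\ge c_0\sqrt{N^2\kappa^2/K}$. This settles the local and safeguarded rules, and also tracking when $\kappa>N$. Theorem 4.2 settles tracking when $\kappa\le N$. ∎

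*4) Proof of Theorem 4.4:* Convexity gives
$$\sum_i\big[f_i(x_i(k))-f_i(x^*)\big]\le N\langle\bar g(k),\bar x(k)-x^*\rangle+\langle g(k),x(k)-\bar x(k)\rangle.\tag{14}$$
Since $\bar x(k+1)=\bar x(k)-\alpha\bar g(k)$, the first terms on the right sum over $k<K$ to at most $N(D^2/(2\alpha)+\alpha KL^2/2)$.

For the second terms, set $g(k)=0$ for $k\ge K$, which changes no earlier iterate. Along an eigenvector of $A$ with eigenvalue $\lambda\ne1$, the iterate is the response to $g$ of the stable filter $-\alpha\mathcal H$, where
$$\mathcal H(z)=\frac{z-1}{(z-\lambda)^2}=u-(1-\lambda)u^2,\qquad u=\frac1{z-\lambda}.$$
Let $|z|=1$ and $p=\mathrm{Re}\,u$. Then $(1-\lambda^2)|u|^2=1+2\lambda p$, so
$$\mathrm{Re}\,\mathcal H=p-2(1-\lambda)p^2+\frac{1+2\lambda p}{1+\lambda}.$$
This is concave in $p$, and $p$ takes its extreme values at $z=\pm1$. Since $\mathcal H(1)=0$ and $\lambda\ge2\eta-1$,
$$\mathrm{Re}\,\mathcal H\ge\mathcal H(-1)=-\frac2{(1+\lambda)^2}\ge-\frac1{2\eta^2}.$$
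By Parseval's identity, the second terms in (14) sum to at most $\alpha KNL^2/(2\eta^2)$. Hence $\frac1N\sum_if_i(\widehat x_i(K))-F^*$ is at most the first two terms of (3).

The partial sums of the iterates are the response of $-\alpha/(z-\lambda)^2$. Thus
$$\Big\|\sum_{k<K}(x(k)-\bar x(k))\Big\|\le\alpha\sqrt NL\sum_{l\ge1}l\varrho^{l-1}=\frac{\alpha\sqrt NL}{(1-\varrho)^2}.$$
So the mean distance of the $\widehat x_i(K)$ from their average is at most $\alpha L/((1-\varrho)^2K)$. Using Lipschitz continuity twice gives (3). ∎

## V. Case Study

The effect of switching can be computed exactly on an unconstrained planar problem. Take $f_j=\varphi_j$ and $\beta=0$, use a constant step-size $\alpha$, and start all agents at $0$. Then
$$F(\zeta)=\frac1N\sum_j|\mathrm{Im}(\omega^{-j}\zeta)|\ge|\zeta|/2,$$
so the agents start at the unique solution.

On the alternating ring, (8) keeps $m,t\ge0$ and therefore describes the whole run. Under the local rule it holds with $(a_k,b_k)=(-1,1)$. In both cases $(r,t)$ converges and the alternating component cancels in the running average, so $|\widehat x_j(K)|$ tends to the limit of $r$.

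On the fixed ring $A=(A(0)+A(1))/2$, Theorem 4.4 applies with $\eta=1/2$ and $L^2=2$. Table II collects the three results. Its first and last rows use the same objectives, the same rule and the same time-averaged weights.

TABLE II: The value of $\limsup_{K\to\infty}\frac1{\alpha N}\sum_j|\widehat x_j(K)|$.

| Rule and network | Formula | $N=30$ | $N=100$ |
|---|---|---|---|
| Tracking, fixed ring | $\le16$ | $\le16$ | $\le16$ |
| Local, alternating ring | $1+c(c-\epsilon)/(2\epsilon^2)$ | $\approx42$ | $\approx491$ |
| Tracking, alternating ring | $c/(2\epsilon^3)$ | $\approx435$ | $\approx16{,}100$ |

## VI. Conclusion

We determined how the worst-case error of the algorithm of [1] depends on the number of agents and on the conditioning of the constraint sets. On the alternating ring, tracking costs a factor $\Theta(1+N/\kappa)$ in worst-case iterations, and a safeguard removes this factor. On fixed symmetric networks without constraints or momentum, tracking removes the spectral gap from the leading term.

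The lower bounds concern iteration (1) under Assumption 4.1, and do not apply to all distributed methods. We do not claim that the dependence of (2) on $T$ and $\eta$ is tight. Larger momentum and randomly drawn schedules are left for future work.

## Appendix

### A. Proof of Lemma 4.4

Write $U(k)=\|y(k)-w\|^2$ and $\dot y(k)=y(k)-y(k-1)$. Expanding the square and using the hypothesis on $n$,
$$\begin{aligned}U(k+1)&=\|A(k)y(k)-w\|^2-\|e(k)\|^2+2\langle e(k),y(k+1)-w\rangle\\&\le U(k)-E(k)+2\langle\beta\dot y(k)-\alpha(k)\tilde g,\ y(k+1)-w\rangle .\end{aligned}$$
Next,
$$2\langle\dot y(k),y(k+1)-w\rangle\le U(k)-U(k-1)+2\|\dot y(k)\|^2+\|\dot y(k+1)\|^2,$$
$$-2\alpha(k)\langle\tilde g,\dot y(k+1)\rangle\le\tfrac\eta8\|\dot y(k+1)\|^2+8NL^2\alpha(k)^2/\eta .$$
These give the claimed inequality with $-E(k)+(3\beta+\eta/8)\|\dot y(k+1)\|^2$ in place of $-E(k)/2$. Since $3\beta\le\eta/8$, the first part of Lemma 4.1 finishes the proof. ∎

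### B. Proof of Lemma 4.6

We use two standard facts about a closed convex cone $\mathcal K$. First, $\langle v,\mathcal P_{\mathcal K}x\rangle\ge\langle v,x\rangle$ for $v\in\mathcal K$. Second, $\mathcal P_{\mathcal K\cap\mathcal B}=\mathcal P_{\mathcal B}\circ\mathcal P_{\mathcal K}$. Both hold because $x-\mathcal P_{\mathcal K}x$ is normal to $\mathcal K$ at every non-negative multiple of $\mathcal P_{\mathcal K}x$.

Assumption 4.1 gives $\epsilon\le0.063$, $c\ge0.998$, $\beta\le\epsilon/300$ and $\alpha_k\le2\alpha_{k+1}$. As in Theorem 4.2, Problem A is used only for $\kappa\le N$, where $\gamma N\ge25$.

*Part (i).* We show by induction that the agents share a height $h_k$, that their planar components have coordinates $(r_k,t_k)$ at time $k$, and that
$$m_k\ge0,\qquad0\le t_k\le12u_k,\qquad v_k\le68u_k.\tag{15}$$
Here $u_k=\epsilon m_k+\alpha_kp_k$, and $v_k=\|x_j(k)-x_j(k-1)\|$ does not depend on $j$. At $k=0$ we have $m_0=t_0=v_0=0$.

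Assume the claim up to time $k$. Then Lemma 4.5(ii) applies, and the height component of $s_j(k)$ is $1$. Since $p_k\ge0.93$ and $|a_k|\le(p_k+2\epsilon)/c$, we have $\|s_j(k)\|\le3p_k$. The momentum term has norm
$$\beta v_k\le\epsilon u_k/4\le(\epsilon^2m_k+\alpha_k)/4 .$$
Mark values before projection with a tilde. By (8),
$$0<\tilde t\le3u_k,\qquad\tilde m\ge(1-3\epsilon^2)m_k+\alpha_kp_k/2.\tag{16}$$
By rotational symmetry, the projection multiplies all planar components by one factor in $[0,1]$ and keeps the heights equal. So $m_{k+1}\ge0$ and $0\le t_{k+1}\le3u_k$.

The averaged point $z_j=(A(k)x(k))_j$ is feasible, so
$$\|x_j(k+1)-z_j\|\le3\alpha_kp_k+\epsilon u_k/4.\tag{17}$$
The $m$-value of $z$ is $(1-2\epsilon^2)m_k$. Hence $m_{k+1}\ge m_k/2-4\alpha_kp_k$, and
$$u_k\le2\epsilon m_{k+1}+(1+8\epsilon)\alpha_kp_k\le4u_{k+1}.$$
Lemma 4.5(i) gives $\|z_j-x_j(k)\|\le13u_k/c$, which together with (17) gives $v_{k+1}\le17u_k$. This proves (15) at time $k+1$.

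Put $Y_k=h_k+\gamma m_k$. Since $0\le m_k\le\gamma h_k$, we have $h_k\le Y_k\le\frac54h_k$. Inequality (17) at the previous step gives $|h_k-h_{k-1}|\le7\alpha_kp_k+\epsilon^2m_k$, and so
$$\beta|h_k-h_{k-1}|\le\alpha_k/4+\gamma\epsilon^2m_k.$$
Combining this with (16),
$$\tilde h+\gamma\tilde m\ge Y_k-4\gamma\epsilon^2m_k+\alpha_k\Big(\frac{\gamma p_k}2-\frac54\Big).$$
For $k\ge N^2$, (7) gives $p_k\ge0.3N$. As $\gamma N\ge25$ and $m_k\le\gamma Y_k$, the right side is then at least $(1-\chi)Y_k+0.1\gamma N\alpha_k$.

The functional $h+\gamma m$ is the inner product with a vector of $\mathcal C$, so $\mathcal P_{\mathcal C}$ does not decrease it. If $\mathcal P_{\mathcal B}$ then moves the point, the result is a unit vector of $\mathcal C$, and $Y_{k+1}\ge h_{k+1}\ge0.89$. This proves (i).

*Part (ii).* All three rules give $s_j(k)=(0,1)$. We show by induction that the height is $-y_k$ and the planar coordinates are $(\gamma y_k,t_k)$, where
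$$0\le t_k\le2\epsilon\gamma y_k,\qquad0\le y_{k-1}\le2y_k.\tag{18}$$
This holds at $k=0$.

By Lemma 4.5(i), averaging lowers $r$ by $\epsilon^2\gamma y_k+c\epsilon t_k\in[0,3\epsilon^2\gamma y_k]$. The subgradient step lowers $h$, and the momentum is parallel to the plane $r+\gamma h=0$. So the projection onto the half-space lands on this plane, at a point with
$$y'\ge y_k+\beta(y_k-y_{k-1})-3\gamma^2\epsilon^2y_k+0.8\alpha_k\ge y_k/2,$$
$$t'=\epsilon m_k-\beta(t_k+t_{k-1}).$$
By (18),
$$0\le\epsilon\gamma y_k(c-2\epsilon^2-6\beta)\le t'\le\epsilon\gamma y_k\le2\epsilon\gamma y'.$$
If $\mathcal P_{\mathcal B}$ moves this point, it rescales it to unit length, and then $y_{k+1}\ge0.89\ge y_k/2$. So (18) holds at time $k+1$ in either case.

Now put $Y_k=y_k-\beta y_{k-1}$, which lies in $[\frac34y_k,y_k]$. The lower bound on $y'$ gives (ii).

*Part (iii).* The height component of every direction is $1$, and $\mathcal P_{\mathcal C}$ does not decrease the height. If $\mathcal P_{\mathcal B}$ moves the point, the new height is at least $0.89$. So $Z_k=h_k-\beta h_{k-1}$ satisfies
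$$Z_0\ge0.8,\qquad Z_{k+1}\ge\min\{0.8,\ Z_k-\alpha_k\}.$$
Hence $h_k\ge Z_k\ge0.8-S(k)$, and $h_k\ge0$ by feasibility. ∎
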